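# The extended Newton method for conic inequalities: a short proof by scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Li and Ng for the extended Newton method applied to a conic inequality $F\ge_C0$, where $F$ is defined on an open subset of a reflexive Banach space and satisfies the weak $\gamma$-condition. Their extended Smale $\alpha$-theorem for analytic $F$ follows. One separation argument reduces both results to Taylor estimates for real-valued functions, so no theory of convex processes is needed. The hypotheses and convergence thresholds are unchanged. One printed exponent and one endpoint assertion are corrected, and examples show that both corrections are necessary.

*Keywords:* Extended Newton method; Conic inequality; Weak $\gamma$-condition; Dual cone; Smale's $\alpha$-theory

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces with $X$ reflexive, let $\Omega\subseteq X$ be open, and let $C\subseteq Y$ be a nonempty closed convex cone. For a continuously differentiable map $F:\Omega\to Y$, we consider the problem

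$$F(x)\ge_C0,\qquad\text{that is,}\qquad F(x)\in C.\tag{1.1}$$

When $C=\{0\}$ and $F'(x_0)$ is invertible, the convergence of Newton's method from $x_0$ is governed by the theorems of Kantorovich [3] and Smale [12]. Wang and Han sharpened Smale's criterion [14], and later replaced analyticity by a bound on the second derivative [15]. Shub and Smale [11] treated underdetermined systems with surjective derivative.

Newton's method was extended to inequalities by Pshenichnyi [9] and Robinson [10]. Put

$$\mathfrak D(x):=\{d\in X:\ F(x)+F'(x)d\in C\},$$

and write $\|D\|:=\inf\{\|d\|:d\in D\}$ for $D\subseteq X$, with $\|\emptyset\|=+\infty$.

**Algorithm A$(x_0)$.** Given $x_n$, choose an element $d_n$ of least norm in $\mathfrak D(x_n)$ and put $x_{n+1}:=x_n+d_n$.

We call $x_0$ *implementable* if every step can be carried out, whichever choices were made before it. Robinson's analysis assumes that $F'(x_0)X-C=Y$, as does Ferreira's analysis under a majorant condition [2]. Li and Ng weakened this assumption in [4]. In [5] they proved the results below, which do not require it; see [6] for related stability results.

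To state them, fix $x_0\in\Omega$ and define

$$T_{x_0}^{-1}y:=\{d\in X:F'(x_0)d\in y+C\},\qquad 
\|T_{x_0}^{-1}F^{(k)}(x)\|:=\sup_{\|z_i\|\le1}\big\|T_{x_0}^{-1}\big(F^{(k)}(x)(z_1,\dots,z_k)\big)\big\|.$$

Throughout, we assume that $\mathfrak D(x_0)\ne\emptyset$ and put $\xi:=\|\mathfrak D(x_0)\|$. For $\gamma\in[0,\infty)$ such that $\alpha:=\gamma\xi\le3-2\sqrt2$, let

$$\Delta:=(1+\alpha)^2-8\alpha,\qquad r^*:=\frac{2\xi}{1+\alpha+\sqrt\Delta},\qquad q:=\frac{1-\alpha-\sqrt\Delta}{1-\alpha+\sqrt\Delta}.\tag{1.2}$$

Thus $r^*=(1+\alpha-\sqrt\Delta)/(4\gamma)$ if $\gamma>0$, and $r^*=\xi$ if $\alpha=0$. Also $\gamma r^*<1$ and $0\le q\le1$, with $q<1$ exactly when $\alpha<3-2\sqrt2$. We write $\mathbf B(x_0,r)$ and $\overline{\mathbf B}(x_0,r)$ for the open and closed balls, and use the convention $0^0=1$.

**Theorem 1.1.** *Let $X$ be reflexive, $\gamma\xi\le3-2\sqrt2$ and $\overline{\mathbf B}(x_0,r^*)\subseteq\Omega$. Suppose that $F$ is $C^2$ on $\mathbf B(x_0,r^*)$ and satisfies the weak $\gamma$-condition*

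$$\|T_{x_0}^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\qquad\text{for all }x\in\mathbf B(x_0,r^*).\tag{1.3}$$

*Then $x_0$ is implementable. Every sequence generated by Algorithm A$(x_0)$ stays in $\overline{\mathbf B}(x_0,r^*)$, converges to a solution $x^*$ of (1.1), and satisfies*

$$\|x_{n+1}-x_n\|\le q^{2^{n-1}}\|x_n-x_{n-1}\|\qquad(n\ge1),\tag{1.4}$$

$$\|x_n-x^*\|\le q^{2^n-1}r^*\qquad(n\ge0).\tag{1.5}$$

**Theorem 1.2.** *Let $X$ be reflexive and $F$ analytic on $\Omega$. Suppose that*

$$\gamma:=\sup_{k\ge2}\left(\frac{\|T_{x_0}^{-1}F^{(k)}(x_0)\|}{k!}\right)^{\frac1{k-1}}<+\infty,\tag{1.6}$$

*that $\gamma\xi\le(13-3\sqrt{17})/4$, and that $\overline{\mathbf B}(x_0,r^*)\subseteq\Omega$. Then the hypotheses of Theorem 1.1 hold and $q\le\frac12$. In particular, $x_0$ is an approximate solution of (1.1): it is implementable, and every generated sequence satisfies*

$$\|x_{n+1}-x_n\|\le\left(\tfrac12\right)^{2^{n-1}}\|x_n-x_{n-1}\|\qquad(n\ge1).\tag{1.7}$$

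Now let $X$ be a Hilbert space and $A:X\to Y$ a bounded operator whose range $\mathrm R(A)$ is the range of a bounded projection $Q$, that is, is complemented. Then $A$ has the bounded generalized inverse $A^+:=(A|_{(\ker A)^\perp})^{-1}Q$. For $y\in\mathrm R(A)$, the vector $A^+y$ is the unique least-norm solution of $Ad=y$.

**Corollary 1.1.** *Let $X$ be a Hilbert space and $F$ analytic on $\Omega$. Suppose that $\mathrm R(F'(x_0))$ is complemented and contains $F(x_0)$ and all values of $F^{(k)}(x_0)$, $k\ge2$. Put*

$$\xi:=\|F'(x_0)^+F(x_0)\|,\qquad\gamma:=\sup_{k\ge2}\big\|F'(x_0)^+F^{(k)}(x_0)/k!\big\|^{\frac1{k-1}}.$$

*If $\gamma\xi\le(13-3\sqrt{17})/4$ and $\overline{\mathbf B}(x_0,r^*)\subseteq\Omega$, then the iteration $x_{n+1}=x_n-F'(x_n)^+F(x_n)$ is well defined, converges to a zero of $F$, and satisfies (1.7).*

These conclusions differ from the printed ones in two places. Remark 4.1 shows that the printed versions are false.

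- In [5, (1.8) and (1.22)], the exponent in (1.7) and (1.4) reads $2^n-1$. The correct exponent $2^{n-1}$ is the one used in [5, Definitions 4.1 and 4.2] to define approximate solutions. The exponent $2^n-1$ does become valid in (1.4) if $q$ is replaced by $\sqrt q$.
- The assertion $q<1$ in [5, Theorem 1.1] must exclude the endpoint $\gamma\xi=3-2\sqrt2$. Implementability and convergence still hold there, and we prove them.

The proof in [5] works with set-valued inverses. It uses a perturbation theorem for convex processes, rules for composing them, lemmas for integrating under them and, in the analytic case, infinite series of them. The proof in [2] uses the first three of these tools as well. We work instead with the real-valued functions $f=\lambda\circ F$, where $\lambda$ is nonnegative on $C$, and measure each $f$ against its own gradient norm $\|f'(x_0)\|$. The perturbation theorem becomes the triangle inequality, and integration becomes ordinary integration. Functionals with $f'(x_0)=0$ need no separate treatment, so surjectivity never enters.

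The ingredients have the following sources. Lemma 2.1 is a standard form of minimum-norm duality; see Borwein [1] for norm duality of convex processes. Polyak and Tremba [8] apply the triangle inequality to transposed derivatives in a similar way, for finite-dimensional equations with surjective derivative. Comparison with a scalar Newton sequence is Kantorovich's method, and inequality (3.3) below occurs in [2,5]. The scalar sequence of Lemma 2.2 was computed in [13,14]; see also [7]. Our contribution is to carry out the whole argument on the scalarized functions.

Section 2 proves the two lemmas, Section 3 proves Theorem 1.1, and Section 4 treats analytic maps. No result from the papers just cited is used without proof.

## 2. Preliminaries

Let

$$C^+:=\{\lambda\in Y^*:\lambda\ge0\text{ on }C\},\qquad\mathcal F:=\{\lambda\circ F:\lambda\in C^+\}.$$

**Lemma 2.1.** *Let $A:X\to Y$ be bounded and linear, $y\in Y$, $0\le\rho<\infty$, and $S:=\{d:Ad\in y+C\}$. The following are equivalent:*

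(a) *$S$ has an element of norm at most $\rho$;*

(b) *$\|S\|\le\rho$;*

(c) *$\lambda(y)\le\rho\|\lambda\circ A\|$ for all $\lambda\in C^+$.*

*In particular, if $S$ is nonempty, it has an element of least norm.*

**Proof.** Clearly (a) implies (b). For $d\in S$ and $\lambda\in C^+$ we have $\lambda(y)\le\lambda(Ad)\le\|\lambda\circ A\|\,\|d\|$, so (b) implies (c).

Suppose that (a) fails. The convex set $K:=\{Ad-y:\|d\|\le\rho\}$ is weakly compact, because $X$ is reflexive, and it misses the weakly closed convex set $C$. The Hahn–Banach theorem gives $\lambda\in Y^*$ with

$$\rho\|\lambda\circ A\|-\lambda(y)=\sup_K\lambda<\inf_C\lambda.$$

A linear functional bounded below on a cone has infimum $0$ there. Hence $\lambda\in C^+$, and (c) fails. For the last assertion, take $\rho=\|S\|$. $\square$

We apply the lemma in two ways. Taking $A=F'(x)$ and $y=-F(x)$ gives

$$\|\mathfrak D(x)\|\le\rho\iff -f(x)\le\rho\|f'(x)\|\ \text{ for all }f\in\mathcal F.\tag{2.1}$$

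Taking $A=F'(x_0)$ and $y=F^{(k)}(x)(z_1,\dots,z_k)$, with the $z_i$ ranging over the closed unit ball, gives

$$\|T_{x_0}^{-1}F^{(k)}(x)\|\le\rho\iff\|f^{(k)}(x)\|\le\rho\|f'(x_0)\|\ \text{ for all }f\in\mathcal F.\tag{2.2}$$

Here we have used that replacing $z_1$ by $-z_1$ changes the sign of $y$.

Next, consider the usual majorizing function

$$\phi(t):=\xi-t+\frac{\gamma t^2}{1-\gamma t}\qquad(t\ge0,\ \gamma t<1).$$

It satisfies $\phi'(0)=-1$, and $\phi''(t)=2\gamma/(1-\gamma t)^3$ is nonnegative and nondecreasing. Its Newton sequence is

$$t_0:=0,\qquad h_n:=-\phi(t_n)/\phi'(t_n),\qquad t_{n+1}:=t_n+h_n.$$

**Lemma 2.2.** *Let $0<\alpha\le3-2\sqrt2$. Then, for all $n\ge0$, we have $\phi'(t_n)<0$, $t_n<t_{n+1}<r^*$, and*

$$r^*-t_n\le q^{2^n-1}r^*,\qquad r^*-t_{n+1}\le q^{2^n}h_n.\tag{2.3}$$

**Proof.** Put $r:=r^*$, $R:=(1+\alpha+\sqrt\Delta)/(4\gamma)$ and $L:=1/\gamma$. Then $0<r\le R<L$, $rR/L=\xi/2$, and

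$$\phi(t)=\frac{2(r-t)(R-t)}{L-t}.$$

Suppose that $0\le t_n<r$, and let $a:=r-t_n$, $b:=R-t_n$, $c:=L-t_n$, so that $0<a\le b<c$. Logarithmic differentiation gives

$$-\frac{\phi'(t_n)}{\phi(t_n)}=\frac1a+\frac1b-\frac1c>\frac1a.\tag{2.4}$$

Hence $\phi'(t_n)<0$ and $0<h_n<a$. This proves the first two assertions by induction.

Since the left side of (2.4) is $1/h_n$, we also get

$$a-h_n=\frac{ah_n(L-R)}{bc},\qquad b-h_n=\frac{bh_n(L-r)}{ac}.\tag{2.5}$$

Dividing these identities shows that the cross-ratio

$$u_n:=\frac{(L-R)(r-t_n)}{(L-r)(R-t_n)}$$

satisfies $u_{n+1}=u_n^2$. As $u_0=(r-\xi/2)/(R-\xi/2)=q$, we have $u_n=q^{2^n}$. Therefore

$$r-t_n=\frac{u_n}{u_0}\cdot\frac bR\,r\le q^{2^n-1}r,\qquad r-t_{n+1}=u_n\,\frac{L-r}{c}\,h_n\le q^{2^n}h_n,$$

where the second equality is the first identity in (2.5). $\square$

## 3. Proof of Theorem 1.1

By (2.2), condition (1.3) says that every $f\in\mathcal F$ satisfies

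$$\|f''(x)\|\le\phi''(\|x-x_0\|)\,\|f'(x_0)\|\qquad\text{for }x\in\mathbf B(x_0,r^*).\tag{3.1}$$

If $\|x-x_0\|\le t<r^*$, integration from $x_0$ to $x$ and the triangle inequality give

$$\|f'(x)-f'(x_0)\|\le(1+\phi'(t))\|f'(x_0)\|,\qquad\text{so}\qquad\|f'(x)\|\ge-\phi'(t)\|f'(x_0)\|.\tag{3.2}$$

*The case $\alpha=0$.* Here $r^*=\xi$ and $q=0$. A first step $d_0$ exists by Lemma 2.1, and $\|d_0\|=r^*$. Either $d_0=0$, or $\gamma=0$ and every $f\in\mathcal F$ is affine on $\overline{\mathbf B}(x_0,r^*)$ by (3.1) and continuity. In both cases $f(x_1)=f(x_0)+f'(x_0)d_0\ge0$ for all $f\in\mathcal F$. Lemma 2.1 with $\rho=0$ gives $0\in\mathfrak D(x_1)$. Thus $F(x_1)\in C$, all later steps vanish, and the conclusions follow.

*The case $\alpha>0$.* Once $x_n$ has been constructed, put $\theta_n:=\|\mathfrak D(x_n)\|/h_n$. We show by induction that

$$\|x_n-x_0\|\le t_n\qquad\text{and}\qquad\theta_n\le1.$$

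This is true for $n=0$ because $h_0=\xi$. Suppose it is true for $n$. Then $\mathfrak D(x_n)$ is nonempty, so it has an element of least norm. Let $d_n$ be any such element. Since $\|d_n\|=\theta_nh_n\le h_n$,

$$\|x_n+sd_n-x_0\|\le t_n+sh_n\le t_{n+1}<r^*\qquad(0\le s\le1).$$

Every $f\in\mathcal F$ satisfies $f(x_n)+f'(x_n)d_n\ge0$, while $\phi(t_n)+\phi'(t_n)h_n=0$. Taylor's formula for $f$, then (3.1), then Taylor's formula for $\phi$, yield

$$\begin{aligned}
-f(x_{n+1})&\le\int_0^1(1-s)\,\|f''(x_n+sd_n)\|\,\|d_n\|^2\,ds\\
&\le\theta_n^2\,\|f'(x_0)\|\int_0^1(1-s)\,\phi''(t_n+sh_n)\,h_n^2\,ds\\
&=\theta_n^2\,\phi(t_{n+1})\,\|f'(x_0)\|\\
&\le\theta_n^2\,h_{n+1}\,\|f'(x_{n+1})\|.
\end{aligned}$$

The last line uses $\phi(t_{n+1})=-\phi'(t_{n+1})h_{n+1}$ and (3.2). By (2.1),

$$\theta_{n+1}\le\theta_n^2\le\theta_n\le1.\tag{3.3}$$

This completes the induction. So $x_0$ is implementable, and all iterates lie in $\mathbf B(x_0,r^*)$.

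Since $\sum_{k\ge n}\|d_k\|\le\sum_{k\ge n}h_k\le r^*-t_n$, the sequence converges to some $x^*\in\overline{\mathbf B}(x_0,r^*)$, and (1.5) follows from (2.3). Letting $n\to\infty$ in $F(x_n)+F'(x_n)d_n\in C$ gives $F(x^*)\in C$. Finally, for $n\ge1$, (3.3) and (2.3) give

$$\|d_n\|=\theta_nh_n\le\theta_{n-1}(r^*-t_n)\le q^{2^{n-1}}\theta_{n-1}h_{n-1}=q^{2^{n-1}}\|d_{n-1}\|,$$

which is (1.4). $\square$

## 4. Approximate solutions and the α-theory for analytic maps

After scalarization, the passage from (1.6) to (1.3) involves only a power series in one real variable.

**Proposition 4.1.** *Let $F$ be analytic on $\Omega$ and let (1.6) hold. If $\gamma\|x-x_0\|<1$ and the segment $[x_0,x]$ lies in $\Omega$, then*

$$\|T_{x_0}^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}.$$

**Proof.** Let $f\in\mathcal F$. By (1.6) and (2.2), $\|f^{(k)}(x_0)\|\le k!\,\gamma^{k-1}\|f'(x_0)\|$ for $k\ge2$. Put $v:=x-x_0$ and $\tau:=\gamma\|v\|<1$. For $\|z_1\|,\|z_2\|\le1$, the function

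$$g(s):=f''(x_0+sv)(z_1,z_2)$$

is real analytic on an open interval containing $[0,1]$, and

$$\frac{|g^{(j)}(0)|}{j!}\le(j+1)(j+2)\,\gamma\,\tau^j\,\|f'(x_0)\|\qquad(j\ge0).$$

Its Taylor series at $0$ therefore has radius of convergence greater than $1$. By the identity theorem, the series represents $g$ on $[0,1]$. Hence

$$|g(1)|\le\gamma\|f'(x_0)\|\sum_{j\ge0}(j+1)(j+2)\tau^j=\frac{2\gamma}{(1-\tau)^3}\|f'(x_0)\|.$$

Take the supremum over $z_1,z_2$ and apply (2.2). $\square$

**Proof of Theorem 1.2.** We have $(13-3\sqrt{17})/4<3-2\sqrt2$. Since $\gamma r^*<1$, Proposition 4.1 gives (1.3), so Theorem 1.1 applies. Moreover,

$$q\le\tfrac12\iff1-\alpha\le3\sqrt\Delta\iff2\alpha^2-13\alpha+2\ge0,$$

and $(13-3\sqrt{17})/4$ is the smaller root of this quadratic. Thus (1.4) implies (1.7). $\square$

**Proof of Corollary 1.1.** Take $C=\{0\}$, so that $C^+=Y^*$. By the assumption on $\mathrm R(F'(x_0))$ and the least-norm property of $F'(x_0)^+$, the constants $\xi$ and $\gamma$ are those of Theorem 1.2. The constant $\gamma$ is finite because $F$ is analytic and $F'(x_0)^+$ is bounded. So Theorem 1.2 applies, and it remains to identify the steps $d_n$.

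For each $n$ there is $\kappa\in[0,1)$ such that

$$\|f'(x_n)-f'(x_0)\|\le\kappa\|f'(x_0)\|\qquad\text{for all }f\in\mathcal F.$$

If $\alpha>0$, this is (3.2) with $\kappa=1+\phi'(t_n)$. If $\alpha=0$, it holds with $\kappa=0$, since either $x_n=x_0$ or every $f$ is affine on $\overline{\mathbf B}(x_0,r^*)$. Consequently $\lambda\mapsto\|\lambda\circ F'(x_n)\|$ and $\lambda\mapsto\|\lambda\circ F'(x_0)\|$ are equivalent seminorms on $Y^*$.

By Lemma 2.1, $y\in\mathrm R(A)$ if and only if there is $\rho\ge0$ with $\lambda(y)\le\rho\|\lambda\circ A\|$ for all $\lambda\in Y^*$. Hence $\mathrm R(F'(x_n))=\mathrm R(F'(x_0))$, and $F'(x_n)^+$ exists. Since $d_n$ is the least-norm solution of $F'(x_n)d=-F(x_n)$, it equals $-F'(x_n)^+F(x_n)$. $\square$

**Remark 4.1.** We justify the two corrections made in the introduction. Let $X=Y=\mathbb R$, $C=\{0\}$, $\Omega=(-1,1)$, $x_0=0$ and

$$F(x)=\xi-x+\frac{x^2}{1-x},\qquad0<\xi\le3-2\sqrt2.$$

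Then (1.6) gives $\gamma=1$, condition (1.3) holds, and the algorithm generates $x_n=t_n$.

(i) Take $\xi=3/20$, which is less than $(13-3\sqrt{17})/4$. Then $r^*=1/5$, $R=3/8$ and $q=5/12$. From (2.4), $h_1=0.04297\ldots$ and $h_2=0.006818\ldots$, so

$$\frac{|x_3-x_2|}{|x_2-x_1|}=0.158\ldots>\left(\tfrac12\right)^3>q^3.$$

Both (1.4) and (1.7) would therefore fail at $n=2$ with the exponent $2^n-1$.

(ii) Take $\xi=3-2\sqrt2$. Then $R=r^*$ is the only zero of $F$, so $t_n\to r^*$. By (2.4), $h_n/(r^*-t_n)\to\frac12$, and hence $(r^*-t_{n+1})/(r^*-t_n)\to\frac12$. The convergence is only linear, so no constant $q<1$ can satisfy (1.5).
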